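# Trading Conjugates for Residuals: A Short Convergence Proof for Distributed Stochastic Dual Coordinate Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Yang's linear convergence theorem for distributed stochastic dual coordinate ascent. The usual analysis transfers the curvature of the losses and of the regularizer to their convex conjugates, and then estimates the dual objective. We show that both transfers can be skipped. Our proof works with the residual between a loss and an affine lower bound on it, and needs only two evaluations of the smoothness inequality, one tangent line and one completed square. It retains the original constants, general strongly convex regularizers and all the update options. The same argument yields Yang's bound for Lipschitz continuous losses, and removes the number of examples from the logarithmic factor for smooth losses.

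## 1 Introduction

Training sets are now routinely spread over many machines, and the cost of learning from them depends heavily on how often the machines must communicate. Iteration bounds for distributed solvers measure this cost, so it is useful to have proofs of them that are easy to check and to adapt.

This paper concerns the regularized loss minimization problem

$$\min_{w\in\mathbb R^d}P(w),\qquad P(w)=\frac1n\sum_{i=1}^n\phi_i(x_i^\top w)+\lambda g(w),\tag{1}$$

with examples $x_i\in\mathbb R^d$, convex losses $\phi_i$, a strongly convex regularizer $g$ and $\lambda>0$. Yang [1] proposed the Distributed Stochastic Dual Coordinate Ascent (DisDCA) algorithm for (1), in which each of $K$ machines changes $m$ dual variables between communications. The main theorem of [1] says that, for $(1/\gamma)$-smooth losses, the expected duality gap is at most $\epsilon_P$ after $\kappa\log(\kappa/\epsilon_P)$ iterations, where

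$$\kappa=\frac n{mK}+\frac1{\lambda\gamma}.$$

The hypotheses of this theorem are about $\phi_i$ and $g$, whereas its proof is about their conjugates. We apply the hypotheses directly. Our contributions are the following.

- We prove the theorem without using any curvature property of a conjugate function, and without invoking any earlier convergence lemma.
- We obtain the bound of [1] for Lipschitz continuous losses, with its constants, from the same two lemmas.
- We observe that one inequality in the proof also replaces the $\kappa$ inside the logarithm by $1+1/(\lambda\gamma)$.

## 2 Related Work

The analysis in [1] follows that of sequential SDCA by Shalev-Shwartz and Zhang [2, 3]. They compare the update with a trial step toward the negative loss derivative, bound the dual gain below by a multiple of the duality gap, and solve a recursion. This method has been extended to data-dependent mini-batch bounds [4] and to general primal-dual certificates [5]. Quartz [6] has a direct primal-dual analysis, but for a different primal update. All of these treatments of smooth losses rely on the strong convexity of $\phi_i^*$.

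Other work avoids duality. Defazio et al. [7] rewrite SDCA in primal variables, and Shalev-Shwartz [8] analyzes a fixed-step version through distances to the optimum. MISO [9] and MISO-Prox [10] maintain lower bounds on the summands and minimize the resulting model. We borrow this viewpoint. The proof in [10] uses no conjugates, but it treats a different update and obtains different constants.

Our inequality (7) is a form of the known self-bounding property of nonnegative smooth functions. See [11] for this property, and [12] for its connection with square-root Lipschitz losses and Moreau envelopes.

The simplest complete version of the SDCA argument that we know is the note of Fareed and Lodhi [13], which treats one machine, one exactly maximized coordinate and a quadratic regularizer. Our proof differs from theirs in that (i) it neither proves nor uses the strong convexity of $\phi_i^*$; (ii) one completed square handles mini-batches and general regularizers together; and (iii) it covers the inexact updates of [1]. We keep the trial step and the final recursion of [2].

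## 3 Distributed Stochastic Dual Coordinate Ascent

In this section we recall the algorithm, state its convergence bounds and compare our proof with the standard one. We begin with notation.

Write $f^*(v)=\sup_u\{v^\top u-f(u)\}$ and $P_*=\min_w P(w)$. The dual objective of (1) is

$$D(\alpha)=-\frac1n\sum_{i=1}^n\phi_i^*(-\alpha_i)-\lambda g^*(v(\alpha)),\qquad v(\alpha)=\frac1{\lambda n}\sum_{i=1}^n\alpha_ix_i.\tag{2}$$

The predictor $w(\alpha)=\nabla g^*(v(\alpha))$ is the maximizer of $v(\alpha)^\top u-g(u)$ over $u$. Each machine holds $n/K$ examples, and $1\le m\le n/K$. We put

$$p=\frac{mK}{n},\qquad c=\frac{mK}{\lambda n}=\frac p\lambda .$$

All norms are Euclidean. The setting is that of [1]:

- Each $\phi_i:\mathbb R\to\mathbb R$ is convex. Either all are $(1/\gamma)$-smooth, or all are $L$-Lipschitz. In the latter case we set $\gamma=0$ and let $\phi_i'$ denote a fixed choice of subgradient.
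- The regularizer $g:\mathbb R^d\to\mathbb R$ is 1-strongly convex.
- The problem is normalized so that $\|x_i\|\le1$, $\phi_i\ge0$, $\phi_i(0)\le1$, and $g$ is minimized at $0$.

**Definition 1.** *A differentiable convex function $\phi$ is $(1/\gamma)$-smooth if $\phi(y+h)\le\phi(y)+h\phi'(y)+h^2/(2\gamma)$ for all $y,h$. A function $F$ is $\beta$-strongly convex if $F(\tau u+(1-\tau)w)\le\tau F(u)+(1-\tau)F(w)-\frac\beta2\tau(1-\tau)\|u-w\|^2$ for all $u,w$ and $\tau\in[0,1]$.*

When $D(\alpha)$ is finite, we define the *residual* of example $i$ as the function

$$r_i(y)=\phi_i(y)+\phi_i^*(-\alpha_i)+\alpha_iy.\tag{3}$$

It is nonnegative by the definition of $\phi_i^*$. It differs from $\phi_i$ by an affine function, so it is convex and exactly as smooth as $\phi_i$.

### 3.1 The Basic Variant of DisDCA

Figure 1 gives the algorithm analyzed in [1], with the examples indexed globally.

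> **DisDCA (basic variant)**
>
> **Let** $\alpha^0=0$ and $w^0=w(0)$.
>
> **For** $t=0,1,\dots$, with $\alpha=\alpha^t$, $z_i=x_i^\top w^t$ and $q_i=-\phi_i'(z_i)-\alpha_i$:
>
> 1. Each machine draws $m$ distinct local examples uniformly at random. Let $S$ be the set of all $mK$ drawn indices.
> 2. For $i\in S$, compute $\Delta_i$ by one of the options below. For $i\notin S$, let $\Delta_i=0$.
> 3. Set $\alpha^{t+1}=\alpha+\Delta$, reduce across machines to obtain $v(\alpha^{t+1})$, and set $w^{t+1}=w(\alpha^{t+1})$.
>
> **Option I.** $\Delta_i$ maximizes over $\delta\in\mathbb R$
> $$Q_i(\delta)=\phi_i^*(-\alpha_i)-\phi_i^*(-\alpha_i-\delta)-\delta z_i-\frac c2\delta^2\|x_i\|^2 .$$
>
> **Option II.** $\Delta_i=s_iq_i$, where $s_i$ maximizes over $s\in[0,1]$
> $$B_i(s)=s\,r_i(z_i)+\frac\gamma2s(1-s)q_i^2-\frac c2s^2q_i^2\|x_i\|^2 .$$

*Figure 1: The basic variant of DisDCA.*

**Remark:** We have made explicit three conventions on which the proof in [1] also relies.

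(i) The indices drawn within an iteration are distinct. In the printed pseudocode, a repeated index would enter $v$ twice but $\alpha$ only once.

(ii) The printed Option II has $q_iz_i$ where $r_i(z_i)$ has $\alpha_iz_i$. We follow the derivation in the supplement of [1] and the corresponding option in [3], both of which have $\alpha_iz_i$.

(iii) The condition that $0$ minimizes $g$ holds for both regularizers named in [1], and serves only to bound the initial dual error by 1. Some such condition is necessary. Take $n=2$, $m=K=1$, orthonormal $x_1,x_2$, $\phi_i(y)=y^2/2$ and $g(u)=\frac12\|u-Ax_1\|^2$, with $A$ arbitrarily large. With probability $2^{-T}$ the first example is not drawn in $T$ iterations, and the gap is then at least $A^2/4$.

### 3.2 Convergence Analysis

The main result is Theorem 1 of [1]. Complete proofs are in the supplementary materials below.

**Theorem 1.** *Suppose the losses are $(1/\gamma)$-smooth. Under either option, $\mathrm E[P(w^T)-D(\alpha^T)]\le\epsilon_P$ whenever*

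$$T\ge\left(\frac n{mK}+\frac1{\lambda\gamma}\right)\log\left(\left(\frac n{mK}+\frac1{\lambda\gamma}\right)\frac1{\epsilon_P}\right).$$

**Remark:** Section 2 of the supplement shows that $T\ge\kappa\log\big((1+\frac1{\lambda\gamma})/\epsilon_P\big)$ is already enough. The proof uses only two facts about the sampling: $|S|=mK$, and, given the past, each index belongs to $S$ with probability $p$.

The same lemmas give Theorem 2 of [1].

**Theorem 2.** *Suppose the losses are $L$-Lipschitz. Let $\bar w$ and $\bar\alpha$ be the averages of $w^t$ and $\alpha^t$ over $T_0\le t<T$. Under either option, $\mathrm E[P(\bar w)-D(\bar\alpha)]\le\epsilon_P$ whenever*

$$T_0\ge\frac{16L^2}{\lambda\epsilon_P}+\max\left(0,\frac n{mK}\log\frac{\lambda n}{2mKL^2}\right),\qquad T\ge T_0+\frac{4L^2}{\lambda\epsilon_P}+\frac n{mK}.$$

### 3.3 A Comparison with the Standard Proof

Both proofs estimate the gain from one example, combine the gains, and solve a recursion. The saving is in the first two steps.

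**One example.** The standard proof needs the theorem that $\phi_i^*$ is $\gamma$-strongly convex. It is quoted in [1, 3]. It is proved in [13] by optimizing an increment, applying the result at two dual points, using a variance identity and taking a supremum. One then applies the theorem along the trial step, and uses the equality case of the Fenchel–Young inequality to return to $\phi_i$. Our Lemma 1 reaches the same estimate without this round trip. It adds two instances of Definition 1 for $r_i$ and inserts the tangent at $z_i$.

**Combining the examples.** The proof in [1] needs a second conjugacy theorem, that $g^*$ is 1-smooth, and then the Cauchy–Schwarz inequality to separate the $mK$ updates. Our Lemma 2 evaluates the old lower model of $P$ at the new predictor. The model has grown quadratically there, and an equal share of this growth completes a square for each sampled example.

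**The recursion.** This step is that of [2]. We measure the dual error from $P_*$, so we do not need strong duality or a dual optimum.

## 4 Conclusions

We have proved the convergence bounds of DisDCA, with their original constants, directly from the smoothness of the losses and the strong convexity of the regularizer. The simplification comes from treating each term of the duality gap as a nonnegative function of the prediction. Like the theorems of [1], our results concern the basic variant of the algorithm.

---

# Supplementary Materials

## 1 Proofs of Theorems 1 and 2

Consider one iteration from $(\alpha,w)$ to $(\alpha',w')$, with $D(\alpha)$ finite. Subtracting the residuals from $P$ gives a lower model:

$$M_\alpha(u)=P(u)-\frac1n\sum_{i=1}^nr_i(x_i^\top u)=-\frac1n\sum_{i=1}^n\phi_i^*(-\alpha_i)-\lambda\big(v(\alpha)^\top u-g(u)\big).\tag{4}$$

By (2), its minimum is $D(\alpha)$, attained at $w$. Hence

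$$D(\alpha)\le P_*,\qquad P(w)-D(\alpha)=\frac1n\sum_{i=1}^nr_i(z_i).\tag{5}$$

The model is $\lambda$-strongly convex. In Definition 1, bound the left side below by $M_\alpha(w)$, rearrange, divide by $\tau$ and let $\tau\to0$. This gives

$$M_\alpha(u)\ge D(\alpha)+\frac\lambda2\|u-w\|^2\quad\text{for all }u.\tag{6}$$

**Lemma 1.** *For every $s\in[0,1]$ we have $Q_i(sq_i)\ge B_i(s)$. Consequently, both options satisfy $Q_i(\Delta_i)\ge\max_{s\in[0,1]}B_i(s)$ for $i\in S$.*

*Proof.* We drop the index $i$ and fix $y\in\mathbb R$. If $\gamma>0$, smoothness of $r$ gives

$$\begin{aligned}
r\big(y-(1-s)\gamma q\big)&\le r(y)-(1-s)\gamma q\,r'(y)+\tfrac\gamma2(1-s)^2q^2,\\
0\le r(y+s\gamma q)&\le r(y)+s\gamma q\,r'(y)+\tfrac\gamma2s^2q^2 .
\end{aligned}$$

Adding these with weights $s$ and $1-s$ cancels the derivative:

$$s\,r\big(y-(1-s)\gamma q\big)\le r(y)+\tfrac\gamma2s(1-s)q^2.\tag{7}$$

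If $\gamma=0$, then (7) holds because $r\ge0$. The convex function $r$ has slope $-q$ at $z$, so the left side of (7) is at least $s\,r(z)-sq(y-z)+\gamma s(1-s)q^2$. Thus

$$r(y)+sq(y-z)\ge s\,r(z)+\tfrac\gamma2s(1-s)q^2 .$$

By the definition of $\phi^*$, the infimum of the left side over $y$ is $\phi^*(-\alpha)-\phi^*(-\alpha-sq)-sqz$. Subtracting $\frac c2s^2q^2\|x\|^2$ from both sides gives $Q(sq)\ge B(s)$. $\square$

In particular $\phi_i^*(-\alpha_i')$ is finite. Since $\phi_i^*(0)=-\inf\phi_i$ is finite, so is $D(\alpha^t)$ for every $t$.

**Lemma 2.** *We have $n[D(\alpha')-D(\alpha)]\ge\sum_{i\in S}Q_i(\Delta_i)$.*

*Proof.* Let $h=w'-w$. Since $D(\alpha')=M_{\alpha'}(w')$, equation (4) gives

$$n[D(\alpha')-M_\alpha(w')]=\sum_{i\in S}\Big[Q_i(\Delta_i)+\frac c2\|\Delta_ix_i\|^2-\Delta_ix_i^\top h\Big].$$

Since $\lambda n=|S|/c$, inequality (6) gives $n[M_\alpha(w')-D(\alpha)]\ge\sum_{i\in S}\|h\|^2/(2c)$. Adding the two,

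$$n[D(\alpha')-D(\alpha)]\ge\sum_{i\in S}\Big[Q_i(\Delta_i)+\frac1{2c}\|h-c\Delta_ix_i\|^2\Big].\qquad\square$$

### 1.1 Proof of Theorem 1

Let $e_t=\mathrm E[P_*-D(\alpha^t)]$ and $G_t=\mathrm E[P(w^t)-D(\alpha^t)]$. By (5), $0\le e_t\le G_t$. Also $e_0\le1$, because $D(0)\ge\lambda g(0)$ and $P_*\le P(0)\le1+\lambda g(0)$.

Take $s=\gamma/(\gamma+c)$. Then $\gamma(1-s)=cs$, so $B_i(s)\ge s\,r_i(z_i)$. Each index is drawn with probability $p$, and $ps=1/\kappa$. The two lemmas and (5) therefore give

$$e_t-e_{t+1}\ge G_t/\kappa\ge e_t/\kappa .$$

Hence $e_T\le(1-1/\kappa)^T$, and

$$G_T\le\kappa(e_T-e_{T+1})\le\kappa e_T\le\kappa\exp(-T/\kappa)\le\epsilon_P.\qquad\square$$

### 1.2 Proof of Theorem 2

Define $e_t$ and $G_t$ as above. The bounds $0\le e_t\le G_t$ and $e_0\le1$ did not use smoothness.

Since $0\le r_i(y)\le r_i(0)+L|y|+\alpha_iy$ for all $y$, we have $|\alpha_i|\le L$. Thus $|q_i|\le2L$ and $B_i(s)\ge s\,r_i(z_i)-2cL^2s^2$. Put $C=2L^2/\lambda$ and $\theta=ps$. The two lemmas and (5) give

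$$e_t-e_{t+1}\ge\theta G_t-C\theta^2\qquad\text{for all }\theta\in[0,p].\tag{8}$$

Taking $\theta=0$ shows that $e_t$ is nonincreasing. With $b=\max\big(0,\frac1p\log\frac1{pC}\big)$ and $N=T-T_0$, the hypotheses read

$$T_0\ge b+8C/\epsilon_P,\qquad N\ge1/p+2C/\epsilon_P.$$

We now use (8) three times.

First, $\theta=p$ gives $e_{t+1}\le(1-p)e_t+Cp^2$, and so $e_t\le\exp(-pt)+Cp$. Therefore $e_t\le2Cp$ for all $t\ge t_0:=\lceil b\rceil$. Note that $t_0\le T_0$.

Second, for $t\ge t_0$ we may take $\theta=e_t/(2C)\le p$, which gives $e_t-e_{t+1}\ge e_t^2/(4C)\ge e_te_{t+1}/(4C)$. If $e_{T_0}>0$, we divide by $e_te_{t+1}$ and sum over $t_0\le t<T_0$ to get

$$\frac1{e_{T_0}}\ge\frac1{2Cp}+\frac{T_0-t_0}{4C}\ge\frac{T_0-b}{4C}\ge\frac2{\epsilon_P}.$$

In every case, then, $e_{T_0}\le\epsilon_P/2$.

Third, take $\theta=1/N\le p$ and sum (8) over $T_0\le t<T$. Since $P$ is convex and $D$ is concave,

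$$\mathrm E[P(\bar w)-D(\bar\alpha)]\le\frac1N\sum_{t=T_0}^{T-1}G_t\le e_{T_0}+\frac CN\le\epsilon_P.\qquad\square$$

**Remark:** The supplement of [1] lists two further updates, and both are covered. One is the fixed step $\Delta_i=\gamma q_i/(\gamma+c)$ for smooth losses, which is exactly the trial step of Section 1.1. The other maximizes $Q_i(sq_i)$ over $s\in[0,1]$ with $\|x_i\|^2$ replaced by 1. Lemma 1 remains true when this replacement is made in both $Q_i$ and $B_i$. The replacement can only decrease $Q_i$, and it preserves the lower bounds on $B_i$ used above.

## 2 Derivation of the Smaller Logarithmic Factor

Suppose the losses are smooth. The derivation of (7) is valid for every real $q$. Take $s=\lambda\gamma/(1+\lambda\gamma)$, so that $s=\lambda\gamma(1-s)$, and choose $q$ with $(1-s)\gamma q=y-z_i$. Then (7) reads

$$s\,r_i(z_i)\le r_i(y)+\frac\lambda2(y-z_i)^2 .$$

For any $u$, put $y=x_i^\top u$ and average over $i$. By (4), (5), (6) and $\|x_i\|\le1$,

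$$s\,[P(w)-D(\alpha)]\le P(u)-M_\alpha(u)+\frac\lambda2\|u-w\|^2\le P(u)-D(\alpha).$$

Minimizing over $u$ gives $P(w)-D(\alpha)\le(1+\frac1{\lambda\gamma})(P_*-D(\alpha))$. This comparison is also implicit in the one-step estimate of [1], applied with $mK=n$. Combining it with the bound on $e_T$ from Section 1.1 yields

$$\mathrm E[P(w^T)-D(\alpha^T)]\le\Big(1+\frac1{\lambda\gamma}\Big)\Big(1-\frac1\kappa\Big)^T,$$

which proves the remark following Theorem 1. $\square$
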